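# Fixed-Horizon Temporal Difference Methods with Few Value Functions: A Square-Root Barrier for Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-horizon Q-learning maximizes the sum of the next $H$ rewards by storing $H$ value functions, each bootstrapping from the greedy value of the one before. We ask what can be done with $m\ll H$ value functions, given complete freedom in what they represent. For prediction, the best possible error is $\Theta(H/m)$. For control, we prove that it is $\Theta(H/\sqrt m)$ among all methods whose one-step targets are nondecreasing functions of the successor's greedy values. The targets may be nonlinear or discontinuous, and the learned tables may be decoded in any way. This barrier comes from the form of bootstrapping and can be escaped. We give a one-step, off-policy, primal-dual method that stores $O(m)$ numbers per state-action pair, spends $O(m\log m)$ operations per transition, and learns a policy with loss $O(H/m)$. With two actions, no agent with that much memory does better by more than a logarithmic factor.

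## 1 Temporal Difference Learning and Span

A discounted temporal difference (TD) method stores one value function however far ahead it looks. Its cost is *independent of span* (van Hasselt and Sutton 2015). The fixed-horizon methods of De Asis et al. (2020) trade this property for stability, keeping a separate value function for every horizon up to $H$.

For prediction, those authors recover much of the cost. With $n$-step bootstrapping, only every $n$th horizon is stored, and about $2\sqrt H$ operations per step suffice. They observe that this device does not carry over to control, since each skipped horizon has its own greedy policy, which the agent no longer knows.

That observation concerns one way of economizing. The stored functions need not be the values of particular horizons, and the rule linking them need not be a chain, or even linear. How many value functions does fixed-horizon control need?

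We show that there is a quadratic gap between prediction and control. Over a long horizon, accuracy $\epsilon H$ takes $\Theta(1/\epsilon)$ value functions for prediction, and $\Theta(1/\epsilon^2)$ for control by monotone bootstrapping. The lower bound for control is our main result. We then close the gap with a TD method that has no greedy step and passes information forward as well as backward in time. With a budget of $\sqrt H$ value functions, the worst-case loss falls from order $H^{3/4}$ to order $H^{1/2}$.

## 2 MDPs and Fixed-horizon TD Methods

We consider finite Markov decision processes (MDPs) with a time-independent model $p(s',r|s,a)$ and rewards in $[0,1]$. Terminal states yield no further reward. Returns are undiscounted, which loses nothing because a discount can be modeled as random termination.

The optimal fixed-horizon values satisfy $v_*^0=0$ and
$$q_*^h(s,a)=\mathbb E\big[R+v_*^{h-1}(S')\mid s,a\big],\qquad v_*^h(s)=\max_a q_*^h(s,a).$$
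Fixed-horizon Q-learning (FHQ-learning) moves each $Q^h(S_t,A_t)$, for $h=1,\dots,H$, toward
$$\hat G_t^h=R_{t+1}+\max_{a'}Q^{h-1}(S_{t+1},a').$$
The *loss* of a policy from a start distribution $\nu$ is $\mathbb E_\nu[v_*^H]$ minus the expected sum of its first $H$ rewards.

Earlier work reduces finite-horizon storage by recomputing values from a model (Skitsas et al. 2022) or by assuming low rank (Rozada, Orejuela, and Marques 2025). Chatterjee and Ibsen-Jensen (2012) bound the size of the counter that a policy needs. Rowland et al. (2019) and Marthe, Garivier, and Vernade (2023) study which statistics of the return can be propagated or optimized exactly by dynamic programming. To our knowledge, the tradeoff between accuracy and the number of bootstrapped value functions has not been determined.

Two classical results are the closest relatives of our lower bound. Aldous and Shepp (1987) showed that the absorption time of an $m$-state continuous-time Markov chain has relative standard deviation at least $1/\sqrt m$. This limits methods that replace $H$ by a random horizon. In numerical analysis, monotone difference schemes are at most first-order accurate (Godunov 1959; Harten, Hyman, and Lax 1976), and their square-root rate on nonsmooth solutions is sharp (Tang and Teng 1995; Şabac 1997). Those theorems concern consistent schemes whose variables are the solution's values on a grid. We assume no grid, consistency, regularity or interpretation of the variables. At this generality the barrier is false for prediction, so its proof has to use control.

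## 3 Fixed-horizon Methods with Few Value Functions

### Networks of Value Functions

The following is a control version of the TD networks of Sutton and Tanner (2004). An agent stores a vector $Q(s,a)\in\mathbb R^m$ for each state-action pair. Write $\bar Q^i(s)=\max_aQ^i(s,a)$, with $\bar Q=0$ at terminal states.

**Definition 1.** A *network* of size $m$ is any map $F:[0,1]\times\mathbb R^m\to\mathbb R^m$, used as the TD target
$$\hat G_t=F\big(R_{t+1},\bar Q(S_{t+1})\big).$$
It is *monotone* if $x\le x'$ implies $F(r,x)\le F(r,x')$, coordinatewise.

Q-learning and FHQ-learning are monotone networks. So are the control versions of the averaged, exponential and hyperbolic targets in Appendix B of De Asis et al. Other examples are collections of discount factors (Fedus et al. 2019), rescaled targets (Pohlen et al. 2018), and anything built from these by maxima, minima and nonnegative combinations.

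On an acyclic MDP, a network has a unique fixed point $Q(s,a)=\mathbb E[F(R,\bar Q(S'))\mid s,a]$. We judge the network by what this exact fixed point can distinguish.

**Definition 2.** The *control error* $\mathcal E_H(F)$ is the supremum of $|q_*^H(s,a)-q_*^H(s,a')|$ over finite acyclic MDPs and two-action states $s$ with $Q(s,a)=Q(s,a')$. The *prediction error* $\mathcal E_H^{\rm pred}(F)$ is the same supremum, restricted to MDPs in which every other state has one action.

Exchanging the names of two such actions leaves every table unchanged. Hence any policy computed from the tables, started at $s$, loses at least half the gap in one of the two MDPs.

### Prediction with Several Discounts

For prediction we use $m$ ordinary discounted value functions:
$$\hat G_t^i=R_{t+1}+e^{-i/H}\,\bar Q^i(S_{t+1}),\qquad i=1,\dots,m.\tag{1}$$
Recovering the timing of rewards from several discounts is a known idea (Tano, Dayan, and Pouget 2020). Our bound for it is the polynomial argument of Karamata and Freud (see Korevaar 2004).

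### Control with a Random Horizon

For control with $m\le H$, let each function stand for $H/m$ horizons on average:
$$\hat G_t^i=R_{t+1}+\Big(1-\frac mH\Big)\bar Q^i(S_{t+1})+\frac mH\,\bar Q^{i-1}(S_{t+1}),\qquad \bar Q^0=0.\tag{2}$$
This is Q-learning when $m=1$ and FHQ-learning when $m=H$. It is a discrete form of Carr's (1998) randomized maturity, and its square-root rate goes back to Crandall and Liggett (1971).

### Primal-dual Fixed-horizon TD

Our last method is not a network. It applies stochastic primal-dual updates to the linear program of the MDP, as in Wang (2017) and Jin and Sidford (2020). Its variables are density ratios, as in Zhan et al. (2022). Polynomial dependence on time has been used for continuous linear programs by Bampou and Kuhn (2012). The new ingredient is a compression of the horizon that commutes exactly with advancing time, so that its error is paid once per episode.

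Place the horizons on a circle $y\in\{1,\dots,2H\}$. Let $m=2k+1\le H$ and $n=2H/m$, and store only the nodes $z_j=jn$, for $j=1,\dots,m$. The nodes need not be integers. Define the Fejér–Korovkin kernel
$$\kappa(y)\propto\Big|\sum_{l=0}^k\sin\frac{(l+1)\pi}{k+2}\,e^{\mathrm i\pi ly/H}\Big|^2,\qquad \sum_{y=1}^{2H}\kappa(y)=1,$$
and the matrices
$$\mathbf K_{jy}=\kappa(z_j-y),\qquad \mathbf M_{jj'}=\frac1m\sum_{|l|\le k}e^{\mathrm i\pi l(z_j-z_{j'}-1)/H}.$$
Let $\mathbf k$ be column $H$ of $\mathbf K$. Let $\mathbf c_y=0$ for $y\le H$ and $\mathbf c_y=2$ for $y>H$. This charge makes it unprofitable to go around the circle.

The agent stores $V(s)\in[0,H]^m$ and $w(s,a)\in[0,C]^m$, where $C$ is a coverage constant defined in Section 4. Both start at zero, and $V$ stays zero at terminal states. Given a transition $(S,A,R,S')$ and a start state $X\sim\nu$, the agent computes $m$ TD errors
$$\boldsymbol\delta=R\mathbf 1-\mathbf{Kc}+\mathbf MV(S')-V(S).$$
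It applies the following increments simultaneously, then clips each entry to its range:
$$\begin{aligned}
w(S,A)&\mathrel{+}=\alpha\,\boldsymbol\delta, & V(S)&\mathrel{+}=\beta\, w(S,A),\\
V(S')&\mathrel{-}=\beta\,\mathbf M^\top w(S,A), & V(X)&\mathrel{-}=\beta\,\mathbf k.
\end{aligned}\tag{3}$$
As $\mathbf M$ is circulant, an update takes $O(m\log m)$ operations. The output is the average $\bar w$ of the first $T$ iterates. It is maintained locally by accumulating the $t$th change in $w$ with weight $1-t/T$.

To act, the agent draws one offset $\zeta\in\{1-H,\dots,H\}$ from the circular convolution $\kappa*\kappa$. It starts a clock at $y=H+\zeta$ and counts down modulo $2H$. With $\pi_0$ the behaviour policy, it follows
$$\pi_{\bar w}(a|s,y)\propto\pi_0(a|s)\sum_{j=1}^m\kappa(z_j-y)\,\bar w_j(s,a),\tag{4}$$
and acts arbitrarily if all these weights vanish.

## 4 Accuracy of Fixed-horizon Methods

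We first treat networks, and then the primal-dual method.

### Monotone Networks

**Proposition 1.** *Every network of size $m$ has $\mathcal E^{\rm pred}_H\ge\lfloor H/(2m+2)\rfloor$. The monotone network (1) has $\mathcal E^{\rm pred}_H=O(H/m)$.*

*Proof.* See Appendix A. The lower bound uses the Borsuk–Ulam theorem, and the upper bound uses Jackson's theorem. ∎

**Proposition 2.** *The monotone network (2) has $\mathcal E_H\le\sqrt{H^2/m-H}$. Its fixed point yields a policy with at most this loss from every state.*

*Proof.* Add to the state a counter that starts at $m$, drops by one with probability $m/H$ after each step, and ends the episode at zero. The fixed point of (2) is the optimal action-value function of this problem. The counter's lifetime $\tau$ has mean $H$ and variance $H^2/m-H$.

Under any policy, the sum of the first $\tau$ rewards minus the sum of the first $H$ lies between $-(H-\tau)_+$ and $(\tau-H)_+$. Both positive parts have mean $\frac12\mathbb E|\tau-H|$. So $|Q^m-q_*^H|\le\frac12\mathbb E|\tau-H|$, and acting greedily with a simulated counter loses at most $\mathbb E|\tau-H|\le\sqrt{H^2/m-H}$. ∎

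No monotone network improves on this rate.

**Theorem 1.** *If $m\le H/100$, then every monotone network of size $m$ has*
$$\mathcal E_H(F)\ \ge\ 10^{-4}\,\frac{H}{\sqrt m}.$$

*Proof.* See Appendix A. The main idea is to track the smallest values compatible with a table entry. As a function of the horizon, this lower envelope is a maximum of $m$ curves, one for each stored function. Monotonicity prevents bootstrapping from ever recovering accuracy that the envelope has lost. We follow a value profile with a peak, which moves by one horizon with each backup. A small random mixture forces the $m$ curves to stay nearly fixed in position, so the peak is worn down as it passes from one curve to the next. ∎

In particular, keeping one hundredth of FHQ-learning's value functions already forces an error of order $\sqrt H$ in control, while the prediction error can be held to $O(1)$.

### The Primal-dual Method

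**Assumption 1.** Transitions and start states are drawn independently, with $(S,A)$ distributed as $d(s,a)=d(s)\pi_0(a|s)$. Let $\mu_*^h(s,a)$ be the probability that a fixed optimal policy, started from $\nu$, takes $(s,a)$ with $h$ steps left. Then $\mu_*^h(s,a)\le C\,d(s,a)$ for all $s$, $a$ and $h\le H$, where $C\ge1$.

If $d$ is uniform, the inequality always holds with $C=|\mathcal S||\mathcal A|$.

**Theorem 2.** *Under Assumption 1, run (3) for $T$ steps with $\alpha=\frac C{3H}\sqrt{|\mathcal S||\mathcal A|/T}$ and $\beta=\frac H{3C}\sqrt{|\mathcal S|/T}$. The expected loss of the policy (4) is at most*
$$\frac{14H}{m}+18\,CH^2\sqrt{\frac{|\mathcal S||\mathcal A|}{T}}.$$

*Proof.* See Appendix B. The main idea is that $\mathbf K$ is nonnegative and carries a unit shift of the horizon exactly to $\mathbf M$. It therefore transfers both occupancies and value functions between the full and compressed problems. ∎

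Rounding $\bar w$ to $O(\log(CH))$ bits per entry adds at most $H/m$ to this bound. Up to that logarithm, the tradeoff between memory and loss is optimal for two actions, however a policy is represented or obtained.

**Theorem 3.** *For $m\le H/6$, there is a family of two-action MDPs with a common start distribution and a common state space of size $|\mathcal S|\le8mH$ that has the following property. Every agent that begins an episode with at most $m|\mathcal S|/200$ stored bits about the MDP has loss at least $H/(80m)$ on some member of the family.*

*Proof.* See Appendix C. The main idea is to hide $m$ independent bits at each decision state, one for each possible remaining horizon. ∎

## 5 Discussion and future work

Fixed-horizon control can be made independent of span at any fixed relative accuracy. Under monotone bootstrapping, it needs quadratically more value functions than prediction. The primal-dual method removes this extra cost.

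The results have limits. Theorem 1 concerns one-step targets, and its MDPs have up to $m+1$ actions per state. We have not determined the best control error of non-monotone networks, which lies between orders $H/m$ and $H/\sqrt m$. Proposition 1 concerns exact values and says nothing about the conditioning of the decoder. Theorem 2 is tabular and refers to a given start distribution, and we do not claim that its sample complexity is optimal. We have not optimized constants or run experiments.

Stability is a further question. A network in which no function depends on itself, even indirectly, sees only the next $m$ rewards. Accurate small networks must therefore reintroduce the feedback that fixed-horizon TD was designed to remove. The updates (3) solve a bilinear saddle-point problem, which remains bilinear under linear function approximation, so they may be a useful starting point for having both stability and low cost.

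## Appendix A: Full Proofs for Networks

### Preliminaries

We use *centered* rewards $2r-1\in[-1,1]$, which doubles all differences of values. A *branch* $b$ is a state-action pair in some finite acyclic MDP. It has a table entry $x_b=Q(s,a)\in\mathbb R^m$ and a *profile* $u_b(h)=2q_*^h(s,a)-h$. Two operations produce new branches.

- **Mixing.** Mixing the outcome distributions of several branches mixes both their entries and their profiles with the same weights.
- **Prefixing.** For a finite set $B$ of branches, $DB$ is the branch that pays centered reward zero and leads to a state whose actions are $B$. Thus
$$x_{DB}=F\big(\tfrac12,\max_{b\in B}x_b\big),\qquad u_{DB}(h+1)=\max_{b\in B}u_b(h).$$

We write $Db$ for $D\{b\}$. Prefixing preserves equality of entries, and any two branches can be made the two actions of a new state. Hence
$$x_b=x_{b'}\quad\Longrightarrow\quad |u_b(h)-u_{b'}(h)|\le2\,\mathcal E_H(F)\ \text{ for all }h\le H.\tag{5}$$
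For branches containing no further choices, the same holds with $\mathcal E_H^{\rm pred}$.

### Proof of Proposition 1

*Lower bound.* Let $\ell=\lfloor H/(2m+2)\rfloor$, and assume $\ell\ge1$. For signs $\sigma\in\{\pm1\}^{m+1}$, take the chain that, for $j=1,\dots,m+1$ in turn, pays $\sigma_j$ for $\ell$ steps and then $-\sigma_j$ for $\ell$ steps.

For $a$ on the boundary of $[-1,1]^{m+1}$, mix these chains using independent signs with means $a_j$. The resulting entry is continuous in $a$ and lies in $\mathbb R^m$. By the Borsuk–Ulam theorem, some $a$ and $-a$ have the same entry. Some $|a_j|$ equals one, and the two profiles differ by $2\ell$ at $h=(2j-1)\ell$. Now apply (5).

*Upper bound.* Suppose two branches without choices have equal entries under (1). Let $e(t)\in[-1,1]$ be the difference of their expected uncentered rewards at step $\lfloor t\rfloor$, for $t\ge0$. Then $\int_0^\infty e^{-it/H}e(t)\,dt=0$ for $i=1,\dots,m$.

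After the substitution $y=e^{-t/H}$, the function $e$ is orthogonal on $[0,1]$ to all polynomials of degree less than $m$. The difference of the $H$-step values is $H\int_0^1fe\,dy$, where $f(y)=\mathbf 1\{y>1/\mathrm e\}/y$. Jackson's theorem in $L^1$ states that a function of bounded variation is within $O(1/m)$ in $L^1[0,1]$ of such a polynomial (DeVore and Lorentz 1993, Chapter 7). The difference is therefore $O(H/m)$. ∎

### Proof of Theorem 1

Set
$$K=16m,\qquad \ell=\Big\lfloor\frac H{100m}\Big\rfloor,\qquad N=K\ell,\qquad \eta=\frac1{\sqrt K}\le\frac14,\qquad \Delta=\frac{\eta N}{96}\le\frac N{384}.$$
Then $0.08H\le N\le0.16H$, so $\Delta/2\ge H/(9600\sqrt m)$. We suppose that $2\mathcal E_H(F)\le\Delta$ and derive a contradiction.

**Step 1: the lower envelope.** For a coordinate $i$ and a level $\xi$, define
$$\phi_i(\xi,h)=\inf\{u_b(h):x_b^i\ge\xi\},\qquad L_b(h)=\max_i\phi_i(x_b^i,h).$$
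The function $\phi_i$ is nondecreasing in $\xi$. It is convex in $\xi$ because branches can be mixed. We only use levels attained by branches, and there it is finite.

**Lemma 1.** *Every branch satisfies $L_b\le u_b$ and $L_{Db}(h+1)\le L_b(h)$. For $h<H$, it also satisfies $L_b(h)\ge u_b(h)-\Delta$.*

*Proof.* The first claim is immediate. Fix $h$ and $\epsilon>0$. For each $i$, choose $b_i$ with $x^i_{b_i}\ge x_b^i$ and $u_{b_i}(h)\le L_b(h)+\epsilon$. The set $B=\{b_1,\dots,b_m\}$ has coordinatewise maximum entry at least $x_b$, and $u_{DB}(h+1)\le L_b(h)+\epsilon$.

Monotonicity gives $x_{DB}\ge x_{Db}$, so $L_{Db}(h+1)\le u_{DB}(h+1)$. Also, $DB$ and $D(B\cup\{b\})$ have the same entry, so for $h<H$, (5) gives $u_b(h)\le u_{DB}(h+1)+\Delta$. Let $\epsilon\to0$. ∎

**Step 2: a moving peak.** For $k=0,\dots,K$, put $z_k=5N+k\ell\in[5N,6N]$. Call a branch a *$(k,c)$-tent* if
$$u_b(h)=c-|h-z_k|\qquad\text{whenever }|h-z_k|\le2N.$$
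Deterministic chains provide tents with $c=\pm N$, since their first $z_k-2N\ge3N$ steps can accumulate the required total $c-2N$. For $|c|\le N$, let $T_k^c$ be the mixture of these two chains that is a $(k,c)$-tent. Its entry is affine in $c$.

Define $b_0=T_0^0$ and the mixtures
$$b_k=\Big(1-\frac1K\Big)D^\ell b_{k-1}+\frac1K\,T_k^0.$$
By induction, $b_k$ is a $(k,0)$-tent.

We measure these peaks by their supporting lines. With $J=\{4N,\dots,7N\}$, let
$$\psi_i(\xi,p)=\max_{h\in J}\,[\phi_i(\xi,h)-ph],\qquad g_k(p)=\max_i\psi_i(x^i_{b_k},p)=\max_{h\in J}\,[L_{b_k}(h)-ph].$$
Each $\psi_i$ is nondecreasing and convex in $\xi$, and convex in $p$. Every point of $J$ is within $2N$ of every $z_k$. So each $(k,c)$-tent $b$ satisfies
$$\psi_i(x_b^i,p)\le c-pz_k\qquad(|p|\le1).\tag{6}$$
Define the *deficit* $\Lambda_k(p)=-pz_k-g_k(p)$. It is concave in $p$. By (6), and by Lemma 1 at $h=z_k<H$, it lies in $[0,\Delta]$ for $|p|\le1$.

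**Lemma 2.** *For $|p|\le\frac12$, the numbers $\lambda_k(p)=\Lambda_k(p)-(1-\frac1K)\Lambda_{k-1}(p)$ are nonnegative, and*
$$\sum_{k=1}^K\lambda_k(p)\le2\Delta,\qquad \sum_{k=1}^K|\Lambda_k(p)-\Lambda_{k-1}(p)|\le3\Delta.\tag{7}$$
*If coordinate $i$ attains the maximum in $g_k(p)$, then*
$$\psi_i\big(x^i_{T_k^0},p\big)+pz_k\ge-K\lambda_k(p).\tag{8}$$

*Proof.* Let $b'=D^\ell b_{k-1}$. By Lemma 1,
$$\psi_i(x^i_{b'},p)\le\max_{h\in J-\ell}[L_{b_{k-1}}(h)-ph]-p\ell.$$
A point of $J-\ell$ outside $J$ lies between $N$ and $2N$ to the left of $z_{k-1}$. There the bracket is at most $-pz_{k-1}-N/2\le g_{k-1}(p)$. Hence $\psi_i(x^i_{b'},p)+pz_k\le-\Lambda_{k-1}(p)$.

Convexity in $\xi$ now gives, for every $i$,
$$\psi_i(x^i_{b_k},p)+pz_k\le-\Big(1-\frac1K\Big)\Lambda_{k-1}(p)+\frac1K\Big(\psi_i\big(x^i_{T_k^0},p\big)+pz_k\Big).$$
For a maximizing $i$, this is (8). The left side of (8) is nonpositive by (6), so $\lambda_k\ge0$. Finally, (7) follows from $\Lambda_k-\Lambda_{k-1}=\lambda_k-\Lambda_{k-1}/K$ and $0\le\Lambda_k\le\Delta$. ∎

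**Step 3: choosing a slope.** Let
$$\sigma_k(p)=g_k(p+\eta)-2g_k(p)+g_k(p-\eta)=2\Lambda_k(p)-\Lambda_k(p+\eta)-\Lambda_k(p-\eta)\ge0.$$
A concave function from $[-1,1]$ to $[0,\Delta]$ is $2\Delta$-Lipschitz on $[-\frac12,\frac12]$. The integral of $\sigma_k$ over $[-\frac14,\frac14]$ telescopes to two integrals of $\Lambda_k(\cdot+\eta)-\Lambda_k(\cdot)$, each over an interval of length $\eta$. It is therefore at most $4\Delta\eta^2$. Since $K\eta^2=1$, we can fix $p\in[-\frac14,\frac14]$ with
$$\sum_{k=1}^K\sigma_k(p)\le8\Delta.\tag{9}$$

For each $k\ge1$, choose a coordinate $i_k$ attaining $g_k(p)$. Call $k$ *good* if $\lambda_k(p)\le8\Delta/K$. By (7), at most $K/4$ indices are not good.

**Step 4: the cost of using one coordinate twice.**

**Lemma 3.** *If $k$ is good, $l\ge k$ and $i_l=i_k$, then*
$$\frac\eta2(z_l-z_k)\le\sigma_k(p)+\frac32|\Lambda_l(p)-\Lambda_k(p)|+|\Lambda_l(p+\eta)-\Lambda_k(p+\eta)|.$$

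*Proof.* Write $i=i_k$ and $\xi(c)=x^i_{T_k^c}$. For $|c|\le N$ and $|p'|\le1$, let
$$e(c,p')=c-p'z_k-\psi_i(\xi(c),p').$$
This is nonnegative by (6), and concave in each argument. By (8), $e(0,p)\le8\Delta$. Concavity and $e(0,p-\eta)\ge0$ then give $e(0,p+\eta)\le16\Delta$.

A nonnegative concave function on $[-N,N]$ that is at most $16\Delta$ at zero is at most $24\Delta$ on $[-N/2,N/2]$. It is also Lipschitz there with constant $48\Delta/N=\eta/2$. This applies to both $e(\cdot,p)$ and $e(\cdot,p+\eta)$.

Consider the nondecreasing function $\xi\mapsto\psi_i(\xi,p)+pz_k$. It is at most $-N/2$ at $\xi(-N/2)$, and at least $N/2-24\Delta\ge7N/16$ at $\xi(N/2)$. At the levels $x^i_{b_k}$ and $x^i_{b_l}$ it equals $-\Lambda_k(p)$ and $-p(z_l-z_k)-\Lambda_l(p)$, respectively. Both have absolute value at most $N/4+\Delta<7N/16$. Hence
$$x^i_{b_k}=\xi(c),\qquad x^i_{b_l}=\xi(c')\qquad\text{for some }c,c'\in[-N/2,N/2].$$

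Let
$$E=\psi_i(x^i_{b_l},p)-\psi_i(x^i_{b_k},p),\qquad E'=\psi_i(x^i_{b_l},p+\eta)-\psi_i(x^i_{b_k},p+\eta).$$
By the Lipschitz bound, both are within $\frac\eta2|c'-c|$ of $c'-c$. So $|c'-c|\le2|E|$ and $E-E'\le2\eta|E|$. Since $i$ attains both $g_k(p)$ and $g_l(p)$,
$$E=-p(z_l-z_k)-\Lambda_l(p)+\Lambda_k(p).$$
Using $|p|\le\frac14$ and $\eta\le\frac14$, we obtain
$$E-E'\le\frac\eta2(z_l-z_k)+\frac12|\Lambda_l(p)-\Lambda_k(p)|.\tag{10}$$

For a bound in the other direction, note that $\psi_i(x^i_{b_l},p+\eta)\le g_l(p+\eta)$. Convexity in the slope gives
$$\psi_i(x^i_{b_k},p+\eta)\ge2g_k(p)-g_k(p-\eta)=g_k(p+\eta)-\sigma_k(p).$$
Therefore $E'\le g_l(p+\eta)-g_k(p+\eta)+\sigma_k(p)$, and
$$E-E'\ge\eta(z_l-z_k)-|\Lambda_l(p)-\Lambda_k(p)|-|\Lambda_l(p+\eta)-\Lambda_k(p+\eta)|-\sigma_k(p).$$
Combining this with (10) proves the lemma. ∎

**Step 5: counting.** Partition $\{1,\dots,K\}$ into intervals from left to right. If the next uncovered index $k$ is not good, take $\{k\}$. Otherwise take $\{k,\dots,l\}$, where $l$ is the last index with $i_l=i_k$.

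Intervals of the second kind begin with distinct coordinates. So there are at most $m+K/4\le K/2$ intervals in all, and their lengths $z_l-z_k$ add up to at least $N/2$. Summing Lemma 3 over the intervals of the second kind, and using (7) and (9), gives
$$\frac{\eta N}4\le8\Delta+\frac32\cdot3\Delta+3\Delta<16\Delta=\frac{\eta N}6.$$
This contradiction proves Theorem 1. ∎

## Appendix B: Full Proof for Primal-dual Fixed-horizon TD

### Preliminaries

A trigonometric polynomial of period $2H$ and degree less than $m$ has the same average over the nodes, over $\{1,\dots,2H\}$, and over the whole circle. In particular, polynomials of degree at most $k$ correspond isometrically, up to scale, to their $m$ node values.

The matrix $\mathbf M$ maps the node values of such a polynomial $f$ to those of $f(\cdot-1)$. It is therefore orthogonal and fixes $\mathbf 1$. Let $\mathbf S$ be the cyclic shift $(\mathbf Sf)_y=f_{y-1}$ on $\mathbb R^{2H}$. The kernel $\kappa$ is nonnegative, even and of degree $k$, so
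$$\mathbf K\ge0,\quad \mathbf{K1}=\mathbf 1,\quad n\mathbf K^\top\mathbf 1=\mathbf 1,\quad \mathbf{MK}=\mathbf{KS},\quad \mathbf K^\top\mathbf M=\mathbf{SK}^\top,\quad (n\mathbf K^\top\mathbf Kf)_y=\mathbb Ef_{y+\zeta}.\tag{11}$$
The fifth relation follows from the fourth by orthogonality. The sixth uses the averaging property for a product of two kernels, which has degree $2k<m$.

The coefficients $a_l=\sin\frac{(l+1)\pi}{k+2}$ satisfy $a_{l-1}+a_{l+1}=2a_l\cos\frac\pi{k+2}$, with $a_{-1}=a_{k+1}=0$. Hence $\sum_y\kappa(y)\cos\frac{\pi y}H=\cos\frac\pi{k+2}$, and $\mathbb E\sin^2\frac{\pi\zeta}{2H}=\frac12\sin^2\frac\pi{k+2}$. Since $|\zeta|\le H|\sin\frac{\pi\zeta}{2H}|$,
$$\mathbb E|\zeta|\le\frac{\pi H}{\sqrt2\,(k+2)}\le\frac{4.5H}m.\tag{12}$$

### Results

Define
$$\mathcal L(w,V)=n\,\mathbb E\big[\mathbf k^\top V(X)+w(S,A)^\top\boldsymbol\delta\big].$$
This is affine in each argument. Below, $V$ always ranges over tables with entries in $[0,H]$.

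**Lemma 4.** *There is a table $w^*$ with entries in $[0,C]$ such that $\mathcal L(w^*,V)\ge\mathbb E_\nu[v_*^H]-2\mathbb E|\zeta|$ for all $V$.*

*Proof.* Set $\mu_*^y=0$ for $y>H$. Let $w^*(s,a)=\mathbf K\mu_*(s,a)/d(s,a)$, or zero where $d(s,a)=0$. Its entries lie in $[0,C]$.

Put $W(s)=n\mathbf K^\top V(s)\ge0$. By (11), with expectations along the optimal trajectory,
$$\mathcal L(w^*,V)\ge\mathbb E\Big[W_H(S_0)+\sum_{t=0}^{H-1}\big(R_{t+1}+W_{H-t-1}(S_{t+1})-W_{H-t}(S_t)\big)\Big]-\sum_{h=1}^H\mathbb E\,\mathbf c_{h+\zeta}.$$
The first expectation telescopes to $\mathbb E_\nu[v_*^H]+\mathbb E\,W_0(S_H)\ge\mathbb E_\nu[v_*^H]$. A shift by $\zeta$ moves exactly $|\zeta|$ of the points $1,\dots,H$ into the charged half of the circle, so the last sum is $2\mathbb E|\zeta|$. ∎

**Lemma 5.** *For every $w\ge0$, the expected $H$-step return of $\pi_w$ is at least $\min_V\mathcal L(w,V)-\mathbb E|\zeta|$.*

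*Proof.* Let $W_0=0$, let $W$ vanish at terminal states, and for $y=1,\dots,2H$ define
$$W_y(s)=\max\Big\{0,\ \mathbb E_{A\sim\pi_w(\cdot|s,y)}\big[R-\mathbf c_y+W_{y-1}(S')\big]\Big\}.$$
By induction, $0\le W_y\le\min(y,2H-y)$. Thus $W_{2H}=W_0$, so $W$ is defined on the circle, and $V=\mathbf KW$ has entries in $[0,H]$.

For this $V$, (11) gives $\boldsymbol\delta=\mathbf K\big(R\mathbf 1-\mathbf c+\mathbf SW(S')-W(S)\big)$. Hence
$$\mathbb E[w^\top\boldsymbol\delta]=\sum_{s,y}d(s)\sum_a\pi_0(a|s)\big(\mathbf K^\top w(s,a)\big)_y\,\mathbb E\big[R-\mathbf c_y+W_{y-1}(S')-W_y(s)\mid s,a\big].$$
The weights in each inner sum are proportional to $\pi_w(\cdot|s,y)$, so each inner sum is nonpositive. Therefore $\mathcal L(w,V)\le\mathbb E\,W_{H+\zeta}(X)$.

Finally, $W_y(s)$ is at most the expected sum of the first $y$ rewards when the clock starts at $y$. That sum exceeds the sum of the first $H$ rewards by at most $|y-H|$. ∎

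*Proof of Theorem 2.* The updates (3) are projected stochastic gradient ascent in $w$ and descent in $V$ on $\mathcal L/n$.

Since $\mathbf M$ is orthogonal and fixes $\mathbf 1$, subtracting $\frac H2\mathbf 1$ from both value vectors shows that $\|\mathbf MV(S')-V(S)\|\le H\sqrt m$. So the sampled gradients have norms at most
$$G_w=3H\sqrt m,\qquad G_V=3C\sqrt m.$$
The feasible tables have norms at most
$$D_w=C\sqrt{m|\mathcal S||\mathcal A|},\qquad D_V=H\sqrt{m|\mathcal S|}.$$
Both step sizes have the form $D/(G\sqrt T)$. With this choice, projected gradient descent started at zero has regret at most $DG\sqrt T$ on any sequence of linear losses with gradients of norm at most $G$ (Zinkevich 2003).

For the fixed comparator $w^*$, the sampling noise has mean zero. The minimizing $V$ depends on the data, so for it we also bound the noise term by $D_V$ times the norm of the summed gradient noise. That sum is a martingale, with expected norm at most $G_V\sqrt T$. Adding the two regret bounds, with $\bar V$ the average iterate, gives
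$$\mathbb E\Big[\mathcal L(w^*,\bar V)-\min_V\mathcal L(\bar w,V)\Big]\le\frac{n(D_wG_w+2D_VG_V)}{\sqrt T}\le18\,CH^2\sqrt{\frac{|\mathcal S||\mathcal A|}T}.$$
By Lemmas 4 and 5 and (12), the expected loss exceeds this by at most $3\mathbb E|\zeta|\le14H/m$. ∎

Rounding $\bar w$ down to multiples of $1/(6Hm)$ changes $\mathcal L$ by at most $nG_w\sqrt m/(6Hm)=H/m$. With Lemma 5, this proves the remark on finite precision.

## Appendix C: Full Proof of the Memory Bound

We again use centered rewards. Let $\ell=\lfloor H/(2m)\rfloor\ge3H/(8m)$ and $N=4H$. The family is indexed by bits $U_{t,s,i}$, for $t,i\le m$ and $s\le N$. Centered rewards are zero unless stated otherwise.

The start state encodes a uniform type $I\in\{1,\dots,m\}$. The agent walks along a corridor for $H-2m-I\ell\ge1$ steps, and then plays $m$ rounds of two steps each.

Round $t$ begins in a decision state $(t,s)$, with $s$ uniform. The agent chooses $a\in\{0,1\}$, and the environment draws $i$ uniformly from $\{1,\dots,m\}$. If $U_{t,s,i}=a$, the agent moves to a state where it may accept or decline *offer $i$*. Otherwise it moves to a state with no offer.

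An agent that accepts offer $i$ leaves the rounds, waits until they would have ended, and then follows a chain with profile $(\ell-|h-i\ell|)_+$. An agent that never accepts ends in an absorbing state. Exactly $I\ell$ steps remain after the rounds. So the centered return is $\ell$ if offer $I$ was accepted, and zero otherwise.

There are $mN$ decision states, and at most $H+m(m+1)+mH+1\le4mH$ others. Hence $|\mathcal S|\le2mN=8mH$.

An agent that knows $U$ chooses $a=U_{t,s,I}$ and receives offer $I$ with probability $1/m$ in each round. It succeeds with probability at least $1-1/\mathrm e$.

Now draw $U$ uniformly. Let the agent hold a string $Z$ of $B\le m|\mathcal S|/200\le m^2N/100$ bits, depending on $U$ in any way. Its history before round $t$ depends on $U$ only through $Z$ and $U_{<t}$.

Let $J_{t,s,i}$ be the conditional mutual information, in nats, between $U_{t,s,i}$ and $Z$ given $U_{<t}$. Independence of the bits and the chain rule give $\sum_{t,s,i}J_{t,s,i}\le B\ln2$. By Pinsker's inequality, any guess of $U_{t,s,i}$ from $(Z,U_{<t})$ is correct with probability at most $\frac12+\sqrt{J_{t,s,i}/2}$.

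Offer $I$ appears in round $t$ only if the agent guesses $U_{t,s,I}$ correctly and the environment independently draws $i=I$. A union bound over rounds and Jensen's inequality bound the success probability by
$$\frac1{m^2N}\sum_{t,s,i}\Big(\frac12+\sqrt{J_{t,s,i}/2}\Big)\le\frac12+\sqrt{\frac{B\ln2}{2m^2N}}<0.56.$$
This is at least $0.07$ below the optimum. In the original rewards, the loss averaged over $U$ is therefore at least $0.07\,\ell/2\ge H/(80m)$, and some member of the family has at least this loss. ∎
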